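# The Price of Independence in Attention Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker attends to at most one of $n$ tasks per period, and his flow payoff is the generalized mean, with exponent $p$, of all the tasks' outputs. Eliaz, Fershtman and Frug showed that an index policy is optimal for $p=1$ and $p=0$, and asked about other means. We determine what indices can guarantee in the worst case over tasks, discount factors and tie-breaking. For every $p>0$ and $n\ge2$, the best deterministic index based only on a task's primitives and current state loses a factor of exactly $n^{|1-1/p|}$. The index designed for $p=1$ attains this bound. If scores may also use randomization and each task's own history, the best factor is of order $\log n/\log\log n$ for fixed $p>1$, bounded in $n$ for fixed $0<p<1$, and infinite for $p<0$. If $p\ge1$ and attention never lowers a task's output, a new index loses a factor of at most 9.

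## 1 Introduction

Attention can damage what it is meant to improve. A manager who overhauls a working product may turn it into a hit, but he may also ruin it. Whether the overhaul is wise can depend on the rest of his portfolio. If the firm's reputation rests on its best product, a manager with many comparable products can afford long shots that a manager with one cannot. Nevertheless, it is convenient to score each project on its own merits and attend to the one with the highest score. This paper measures the cost of that convenience.

We work in the model of Eliaz, Fershtman and Frug (2024), henceforth EFF. A decision-maker (DM) faces $n$ tasks. Every task produces output in every period, but a task's state moves only when it receives attention. EFF prove that scoring tasks independently costs nothing when the flow payoff is the sum or the product of the outputs. They suggest that the tractability of these two cases may extend to other generalized means.

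The simplest way to treat another mean is to ignore its curvature and use EFF's index for sums. For an exponent $p>0$, a comparison of norms shows that this loses a factor of at most $n^{|1-1/p|}$. One would expect an index tailored to $p$ to have a much better guarantee. Our first result is that **no index has a better guarantee at all**, for any $p>0$ and any $n\ge2$. The index may be an arbitrary function of a task's primitives and current state, chosen with knowledge of $p$, $n$ and the discount factor.

We then ask how much of this loss is due to independence alone. A *local rule* may score a task using its label, its entire history and arbitrary randomization, but nothing about the other tasks and no calendar time. For $p>1$, our second result shows that the best local rule loses a factor of order $\log n/\log\log n$. The table gives the smallest worst-case ratio between the optimal value and the value of a rule, for fixed $p$.

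| Exponent | Index rules | Local rules |
|---|---|---|
| $1<p\le\infty$ | $n^{1-1/p}$ | $\Theta(\log n/\log\log n)$ |
| $p=1$ (EFF) | $1$ | $1$ |
| $0<p<1$ | $n^{1/p-1}$ | bounded in $n$ |
| $p=0$ (EFF) | $1$ | $1$ |
| $-\infty\le p<0$ | $\infty$ | $\infty$ |

In particular, EFF's theorem for complements is isolated. The loss of the best index tends to infinity as $p$ decreases to zero, equals one at zero, and is infinite below zero.

All the lower bounds are built on one kind of task, a sequence of gambles in which a single failure destroys the output. Some such risk is necessary. When $p\ge1$ and attention never lowers output, we construct an index that earns at least one ninth of the optimum.

Section 2 discusses earlier work. Section 3 sets up the model and finds the best index. Section 4 treats local rules, Section 5 treats tasks that attention cannot harm, and Section 6 concludes. Proofs are collected in the Appendix.

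## 2 Related literature

Index policies originate with Gittins and Jones (1974). The multiplicative model goes back to Nash (1980). The model and question we study are those of EFF, and we refer to the theorem numbers and concluding remarks of their working-paper version.

Several papers identify limits to the exact optimality of indices. Rothkopf and Smith (1984) show that only linear and exponential delay costs admit optimal priority indices in sequencing. Banks and Sundaram (1994) show that switching costs rule out an optimal index. Like them, we confront one score with several environments. Our aim is quantitative: we compute the best guarantee over all indices.

Raman, Shi and Fang (2024) study restless bandits with nonseparable rewards. They bound the performance of two particular indices, obtained by linearizing the reward, from above and below. The easy half of our Theorem 1 is a linearization bound of this type.

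The closest results on independent scores concern static team selection. Kleinberg and Raghu (2018) and Sekar, Vojnović and Yun (2021) choose a team by individual test scores. For a team of size $k$ with a constant-elasticity production function and $p\ge1$, the latter show that ranking by mean output can lose a factor $k^{1-1/p}$. They also show that ranking by the performance of $k$ independent copies of each candidate loses only a constant. Theorem 1 shows that in the dynamic problem no score improves on the guarantee of the linear one.

Our local rules are essentially the asynchronous local indices of Gore and Kalyanakrishnan (2026), with shared randomness also allowed. They show that such indices cannot achieve polylogarithmic regret when reward distributions are unknown. Here the primitives are known, and the obstacle is the interaction of payoffs.

Our upper bounds borrow several standard tools. We put a price on attention as in Whittle (1988), and balance it against the tasks' surplus as in Guha, Munagala and Shi (2010). We use the threshold accounting of prophet inequalities (Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012), and the random choice of a scale familiar from online algorithms (Awerbuch et al., 1994). Proposition 1 rests on an analogue of the moment inequality of Rosenthal (1970).

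## 3 Attention scheduling with index rules

There are $n\ge2$ tasks and a discount factor $\delta\in(0,1)$. The *primitives* of task $i$ are a finite Markov chain and two nonnegative functions $u_i,v_i$ of its state. An *instance* specifies the primitives and initial state of every task.

In each period $t=0,1,\dots$, the DM attends to one task or idles. A task in state $x$ that receives attention produces $u_i(x)$ and makes a transition, independently of the other tasks. Otherwise it produces $v_i(x)$ and stays in $x$. If $y_t$ is the vector of outputs, the flow payoff is $F(y_t)$.

Let $T$ be an independent random period with $\Pr(T=t)=(1-\delta)\delta^t$. The value of a policy is
$$V=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^tF(y_t)=\mathbb E\,F(y_T),$$
and $V^*$ denotes the optimal value.

Multiplying $F$ by a positive constant does not affect ratios of values. We therefore represent the generalized mean by
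$$F(y)=\|y\|_p=\Big(\sum_i y_i^p\Big)^{1/p}.$$
This is read as the maximum for $p=\infty$ and the minimum for $p=-\infty$. The case $p=0$ is the geometric mean. For $p\le0$ we take outputs to be positive. All logarithms are to base 2.

**Definition 1.** An *index rule* is a function, common to all tasks, that assigns a real score to a task's primitives and current state. It may depend on $F$, $n$ and $\delta$. Idling has score zero, and in each period the DM takes an option with the highest score.

The *loss* of a rule is the supremum of $V^*/V$ over discount factors, $n$-task instances with $V^*>0$, and ways of breaking ties. As in EFF, a guarantee must thus hold however ties are broken.

### 3.1 The best index

The *additive index* of a task in state $x$ is
$$I(x)=\sup_{\tau\ge1}\frac{\mathbb E\left[(1-\delta)\sum_{s<\tau}\delta^su(x_s)+\delta^\tau v(x_\tau)\right]-v(x)}{\mathbb E[1-\delta^\tau]},\tag{1}$$
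where $x_s$ is the state after $s$ periods of attention starting from $x$, and $\tau$ is a stopping time. Theorem 1 of EFF states that this index rule is optimal, under any tie-breaking, when $F(y)=\sum_iy_i$.

Our first result covers more than generalized means.

**Theorem 1.** *Let $F:[0,\infty)^n\to[0,\infty)$ be continuous, symmetric, nondecreasing, homogeneous of degree one, and either convex or concave. Suppose that $F(1,0,\dots,0)=1$, and let $\kappa=F(1,\dots,1)/n$. Every index rule has loss at least $\max\{\kappa,1/\kappa\}$, and the additive index has exactly this loss.*

*In particular, for $0<p\le\infty$, the smallest loss of an index rule under the generalized mean is $n^{|1-1/p|}$.*

The proof uses the following task.

**Definition 2.** A *ladder* with parameters $(K,\pi,h)$ has levels $0,\dots,K$ and a state called *ruin*. Its output is $u=v=h^k$ at level $k$ and $u=v=0$ at ruin. Attention at a level $k<K$ moves it to level $k+1$ with probability $\pi$, and to ruin otherwise. Level $K$ and ruin are absorbing.

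**Example.** Let the payoff be the maximum of 100 outputs. Take a tall ladder with $\pi$ very small and $\pi h=0.9$, and a very patient DM. If there are 100 ladders on the same level, trying each once multiplies the expected payoff by about 90, because only one success is needed. A good index should therefore accept the gamble at that level. The same reasoning applies to every level. But an index that accepts them all will keep gambling with a lone ladder, and retain only the fraction $0.9^K$ of its value.

Small losses from gambling thus compound, and to avoid this an index must at some level forgo almost the entire gain from gambling. When $F$ is concave, the roles are reversed and it is the forgone gains that compound. The proof must also handle rules that restrain gambling indirectly, by spending attention on ruined tasks.

## 4 Attention scheduling with local rules

We now allow scores to use much more information about their own task.

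**Definition 3.** A *deterministic local rule* consists of $n$ functions. The $i$th assigns a score to the primitives of task $i$ and its *own history*, which is its initial state together with its state after each period of attention so far. A *local rule* is a lottery over deterministic local rules, drawn once and independently of the instance. It may depend on $F$, $n$ and $\delta$.

Scores are used as in Definition 1, and $V$ includes the expectation over the lottery. Every index rule is a local rule.

### 4.1 Exponents above one

**Theorem 2.** *Let $1<p\le\infty$.*

*(i) Put $J=\lfloor\log n\rfloor$. If $\log J\ge2/(1-1/p)$, every local rule has loss at least $J/(32\log J)$.*

*(ii) Put $\ell=\log(2n)$. There is a local rule with loss at most $60\,\ell/\log\ell$.*

For part (i), we hide $2^j$ ladders among ruined tasks, choosing the parameters so that the right place to stop is near level $j$. More ladders thus call for more gambling. Under a local rule, however, additional ladders can only compete for attention, up to a small error. They make each ladder gamble less, and so the rule can be right for only a few values of $j$.

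To describe the rule in part (ii), define for $p\ge1$
$$\varphi_\lambda(y)=\|(\lambda,y)\|_p-\lambda .$$
This is what an output $y$ adds to the payoff when the other outputs have norm $\lambda$. For $y\ge y'$, the difference $\varphi_\lambda(y)-\varphi_\lambda(y')$ is nonnegative and nonincreasing in $\lambda$. This follows by differentiation for finite $p$, and by a limit for $p=\infty$. In particular, $\varphi_\lambda(y)$ is nonincreasing in $\lambda$.

Suppose that a task starts in state $x$, receives attention until a stopping time $\tau\in\{0,1,\dots,\infty\}$, and is then left alone. Its output in period $T$ is $Y^\tau=u(x_T)$ if $T<\tau$, and $Y^\tau=v(x_\tau)$ otherwise. Define its *surplus* by
$$S(x,\lambda)=\max_{\tau\ge0}\big\{\mathbb E\,\varphi_\lambda(Y^\tau)-\lambda\Pr(T<\tau)\big\}.\tag{2}$$
This is a finite discounted stopping problem, and it is optimal to stop at the first state $x$ with $S(x,\lambda)=\varphi_\lambda(v(x))$. Write $S_i(\lambda)$ for the surplus of task $i$ in its initial state. It is nonnegative, continuous and nonincreasing in $\lambda$.

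**Definition 4.** Under the *guessing rule*, each task $i$ independently draws a number $m_i$. With probability $1/2$, $\log m_i$ is uniform on $[0,1]$, and otherwise it is uniform on $[0,\ell]$. Let $\lambda_i$ be the unique solution of
$$\lambda_i=m_iS_i(\lambda_i).$$
The task has score $\lambda_i$ until it reaches a stopping state of (2) with $\lambda=\lambda_i$, and score $-1$ from then on.

The number $m_i$ is the task's guess of how many tasks are as important as it is. A guess is correct up to a constant factor with probability at least of order $1/\ell$. The further gain of $\log\ell$ arises because guesses that are too low by a factor of up to about $\ell/\log\ell$ are also useful.

### 4.2 Exponents below one

Between the two cases solved by EFF, a single coin toss removes the dependence on $n$.

**Proposition 1.** *Let $0<p<1$. Toss a fair coin, and use either the additive index or the additive index computed with outputs $u^p,v^p$. This rule has loss at most $2\lceil1/p\rceil^{2/p}$.*

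When tasks are stronger complements than under the geometric mean, neither memory nor randomization gives a guarantee.

**Proposition 2.** *For $-\infty\le p<0$ and $n\ge2$, every local rule has infinite loss.*

## 5 Attention scheduling with safe tasks

Call a task *safe* if $u(x)\ge v(x)$ and $v(x')\ge v(x)$ for every state $x$ and every possible successor $x'$. The workers in EFF's training examples are safe tasks.

Safety does not rescue the additive index. Let $p>1$ and $\delta^{n-1}=1/n$. Take $n-1$ tasks whose output rises permanently from 0 to 1 after one period of attention. Add a one-state task with $v=0$ and $u=\delta/(2(1-\delta))$, which is of order $n/\log n$. The first $n-1$ tasks have additive index $2u$, so they are served first and $V\le n^{1/p}+u/n$. Since $V^*\ge u$, the loss is at least of order $n^{1-1/p}/\log n$.

On this class, however, a better index exists. Let $I^\lambda(x)$ be the index (1) computed with outputs $\varphi_\lambda(u)$ and $\varphi_\lambda(v)$:
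$$I^\lambda(x)=\sup_{\tau\ge1}\frac{\mathbb E\,\varphi_\lambda(Y^\tau)-\varphi_\lambda(v(x))}{\Pr(T<\tau)}.$$
For a safe task $Y^\tau\ge v(x)$, so $I^\lambda(x)$ is nonnegative, continuous and nonincreasing in $\lambda$. Define $H(x)$ as the unique $\lambda\ge0$ with $I^\lambda(x)=\lambda$.

**Theorem 3.** *Let $1\le p\le\infty$. If all tasks are safe, the index rule $H$ earns at least $V^*/9$, for every $n$, every $\delta$ and any tie-breaking.*

## 6 Concluding remarks

On the full class of tasks, EFF's two theorems cannot be extended to any other generalized mean, even approximately with a constant independent of $n$. For positive exponents, their additive index already has the best possible guarantee. A better one requires richer scores or a restriction on the tasks.

These are worst-case statements. The lower bounds use patient decision-makers and outputs of very different sizes, and they do not determine the loss when either is restricted. We have not optimized the constants in Theorems 2 and 3. We also leave open the best loss of deterministic local rules, and of index rules for safe tasks with $p<1$, $p\ne0$.

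## References

Awerbuch, B., Y. Bartal, A. Fiat and A. Rosén (1994). Competitive non-preemptive call control. *Proceedings of SODA*.

Banks, J. and R. Sundaram (1994). Switching costs and the Gittins index. *Econometrica* 62, 687–694.

Eliaz, K., D. Fershtman and A. Frug (2024). On optimal scheduling. *American Economic Journal: Microeconomics* 16(4), 475–522. Working paper: On the optimal scheduling of attention, CEPR DP16364.

Gittins, J. and D. Jones (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, North-Holland.

Gore, A. and S. Kalyanakrishnan (2026). Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.

Guha, S., K. Munagala and P. Shi (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM* 58(1).

Kleinberg, J. and M. Raghu (2018). Team performance with test scores. *ACM Transactions on Economics and Computation* 6.

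Kleinberg, R. and S. M. Weinberg (2012). Matroid prophet inequalities. *Proceedings of STOC*.

Nash, P. (1980). A generalized bandit problem. *Journal of the Royal Statistical Society B* 42, 165–169.

Raman, N., Z. R. Shi and F. Fang (2024). Global rewards in restless multi-armed bandits. arXiv:2406.00738.

Rosenthal, H. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.

Rothkopf, M. and S. Smith (1984). There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Research* 32, 451–456.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12, 1213–1216.

Sekar, S., M. Vojnović and S.-Y. Yun (2021). A test score-based approach to stochastic submodular optimization. *Management Science* 67.

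Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A, 287–298.

## Appendix

Throughout, the outcomes of each task's successive transitions are drawn in advance, independently across tasks, and are hidden from the DM until they occur.

### Proof of Theorem 1

If $F$ is convex, symmetry and subadditivity give $\kappa\sum_iy_i\le F(y)\le\sum_iy_i$. If $F$ is concave, both inequalities are reversed. The additive index maximizes $\mathbb E\sum_iy_{i,T}$, so its loss is at most $\max\{\kappa,1/\kappa\}$.

For the lower bound, fix an index rule, a discount factor and a ladder $(K,\pi,h)$ with $h>1$. Put $G=\pi h$. Break ties in favor of idling, then in favor of ruined ladders, and then by label.

Call a state of any task *accepted* if its score strictly exceeds both zero and the score of the ruined ladder. If some task is in an accepted state, the DM attends to such a task. If none is and a ruined ladder is present, he idles or attends to a ruined ladder, and no state changes.

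The *lone instance* consists of one ladder at level 0 and $n-1$ ruined ladders. Its flow payoff is the output of the first ladder.

**The convex case.** Take $G<1$.

*Case 1: all levels below $K$ are accepted.* In the lone instance, the expected payoff in period $t$ is $G^{\min\{t,K\}}$. Hence $V\le1-\delta^K+G^K$, whereas idling earns 1.

*Case 2: some level $k<K$ is not accepted.* Let $C$ be a one-state task with $u=h^k$ and $v=0$. If its state is not accepted, then $V=0<V^*$ in the instance made of $C$ and $n-1$ ruined ladders, and the loss is infinite.

Otherwise, take $C$ and $n-1$ ladders at level $k$. The rule attends to $C$ forever and earns $n\kappa h^k$. The DM could instead try each ladder once and then attend to $C$ forever. Counting only the events of no success and exactly one success,
$$V^*\ge\delta^{n-1}h^k\big[(1-\pi)^{n-1}+(n-1)(1-\pi)^{n-2}G\big]\ge\big(\delta(1-\pi)\big)^{n-1}nGh^k.$$

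In either case, the loss is at least
$$\min\left\{\frac1{1-\delta^K+G^K},\ \frac{G\,(\delta(1-\pi))^{n-1}}{\kappa}\right\}.$$
Let $\delta\to1$ and $\pi\to0$ with $h=G/\pi$. Then let $K\to\infty$, and finally $G\uparrow1$. The bound tends to $1/\kappa$.

**The concave case.** Take $G>1$.

*Case 1: level 0 is not accepted.* In the lone instance $V=1$, whereas climbing the whole ladder earns at least $\delta^KG^K$.

*Case 2: level 0 is accepted.* Let $k\ge1$ be the first level that is not accepted or equals $K$. Take $n$ ladders at the accepted level $k-1$, and measure payoffs in units of $h^{k-1}$. Idling earns $n\kappa$. To bound $V$, let $N$ be the number of ladders whose first attempt is drawn to be a success.

- If $N=0$, all ladders are ruined after $n$ periods. The conditional value is at most $(1-\delta^n)n\kappa$.
- If $N=1$, the successful ladder never passes level $k$. This is clear if $k=K$. Otherwise level $k$ is not accepted, and every other ladder is always either accepted or ruined. The flow payoff is thus at most $F(h,1,\dots,1)$. This event has probability at most $n\pi$.
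- The event $N\ge2$ has probability at most $n^2\pi^2$. Given the first attempts, the largest output that a ladder can reach has expectation at most $h\sum_{j=0}^{K-k}G^j\le hKG^K$. The conditional value is therefore at most $\kappa nhKG^K$.

Adding these contributions,
$$V\le(1-\delta^n)n\kappa+nG\,F(1,1/h,\dots,1/h)+\kappa n^3KG^{K+1}\pi .$$
As $\delta\to1$ and $\pi\to0$ with $h=G/\pi$, the right side tends to $nG$. The two cases together show that the loss is at least $\min\{G^K,\kappa/G\}$. Let $K\to\infty$ and then $G\downarrow1$.

Finally, $\|\cdot\|_p$ is convex for $p\ge1$ and concave for $0<p\le1$, with $\kappa=n^{1/p-1}$. ∎

### Proof of Theorem 2(i)

Put $\alpha=1-1/p$ and $\theta=1/\log J$, so that $\theta\le\alpha/2$. Use the ladder with $K=J$, $\pi=1/2$ and $h=2^{1-\theta}$, and choose $\delta$ with $\delta^{nJ}=4/5$.

Let $\rho$ be a uniformly random permutation of the labels. For $j\in\{0,\dots,J-1\}$, instance $(j,\rho)$ has ladders at level 0 at the labels $\rho(1),\dots,\rho(2^j)$, and ruined ladders elsewhere. Climbing each ladder until level $j$ or ruin takes at most $nJ$ periods. Hence
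$$V^*\ge\tfrac45\,(1-e^{-1})\,h^j\ge h^j/2.\tag{3}$$

Fix a deterministic local rule, and break ties in favor of idling and then of the lowest label. The *rank* of a task is the pair (score, minus label), ordered lexicographically. Let $V_j$ be the rule's value in instance $(j,\rho)$, averaged over $\rho$. We show that
$$\frac1J\sum_{j=0}^{J-1}\frac{V_j}{h^j}\le\frac{16\log J}{J}.\tag{4}$$
This inequality survives averaging over a lottery of rules, so (3) and (4) prove the result.

**Step 1: the progress of one ladder.** For $1\le k\le J$, condition on the first $k$ attempts of ladder $\rho(1)$ being successes. Let $W_k(j)$ be the conditional probability that this ladder receives at least $k$ periods of attention before period $T$. Set $W_k=1$ for $k\le0$ and $W_k=0$ for $k>J$, and put $w_k(j)=W_k(j)-W_{k+1}(j)$.

Whether an attempt is made does not depend on its outcome. The ladder is therefore at level $k$ in period $T$ with probability $2^{-k}w_k(j)$. In particular, $w_k(j)\ge0$.

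Let $c$ be the lowest of the ladder's ranks at levels $0,\dots,k-1$. It depends only on $k$ and $\rho(1)$. If the score in $c$ is not positive, the ladder never makes its $k$th attempt.

Suppose that this score is positive. Until the $k$th attempt, the DM neither idles nor attends to a task ranked below $c$. When he attends to the ladder at rank $c$, all other tasks are ranked below $c$. So before the $k$th attempt, each other task $i$ receives exactly $\sigma_i$ periods of attention, where $\sigma_i$ is the number needed for its rank to first fall below $c$. If some $\sigma_i$ is infinite, the attempt never occurs.

Let $a_i=\mathbb E\,\delta^{\sigma_i}$ when task $i$ starts at level 0, and $b_i=\mathbb E\,\delta^{\sigma_i}$ when it starts ruined. With $m=2^j$, independence gives
$$W_k(j)=\delta^k\,\mathbb E_\rho\Big[\mathbf 1\{c\text{ has positive score}\}\prod_{i=2}^{m}a_{\rho(i)}\prod_{i>m}b_{\rho(i)}\Big].$$

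**Step 2: more ladders barely speed up this progress.** Let $j\le J-2$. All factors lie in $[0,1]$, so
$$W_k(j+1)-W_k(j)\le\mathbb E_\rho\Big[\prod_{i>2m}b_{\rho(i)}-\prod_{i>m}b_{\rho(i)}\Big].$$
Condition on $\rho(1),\dots,\rho(m)$, and mark each remaining label $i$ independently with probability $1-b_i$. The right side is the probability that the marked set is nonempty and contained in $\{\rho(m+1),\dots,\rho(2m)\}$. For any nonempty set, containment has probability at most $m/(n-m)\le2m/n$. Thus, for every integer $k$,
$$W_k(j+1)-W_k(j)\le2^{j+1}/n.$$
It follows that, for every integer $d$,
$$\sum_{j=0}^{J-1}w_{j+d}(j)=W_d(0)-W_{J+d}(J-1)+\sum_{j=0}^{J-2}\big[W_{j+d+1}(j+1)-W_{j+d+1}(j)\big]\le2.\tag{5}$$

**Step 3: the value.** Let $N_k$ be the number of ladders at level $k$ in period $T$. Since $\rho$ is uniform, $\mathbb EN_k=2^{j-k}w_k(j)$. The function $g(z)=\min\{z,z^{1/p}\}$ is concave and nondecreasing, and the triangle inequality gives $\|y_T\|_p\le\sum_kh^kg(N_k)$. Using Jensen's inequality twice, and then (5),
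$$\frac1J\sum_j\frac{V_j}{h^j}\le\sum_{d\in\mathbb Z}h^d\,\frac1J\sum_jg\big(2^{-d}w_{j+d}(j)\big)\le\sum_{d\in\mathbb Z}h^dg\big(2^{1-d}/J\big).$$
With $z=2^{d-1}J$, the $d$th term is
$$(2/J)^{1-\theta}\min\{z^{-\theta},z^{\alpha-\theta}\}\le\frac4J\min\{z^{-\theta},z^\theta\},$$
because $J^\theta=2$ and $\alpha-\theta\ge\theta$. Summing the two geometric series gives at most $8/\big(J(1-2^{-\theta})\big)\le16/(J\theta)$. This is (4). ∎

### Preliminaries for Theorems 2(ii) and 3

Here $p\ge1$, and we write $\|\cdot\|$ for $\|\cdot\|_p$. For any nonnegative vector $z$, the definition of $\varphi$ gives the telescoping identity
$$\|z\|=\sum_i\varphi_{\|(z_1,\dots,z_{i-1})\|}(z_i).\tag{6}$$
Let $\lambda^*$ be the unique solution of $\lambda^*=\sum_iS_i(\lambda^*)$.

**Lemma 1.** $V^*\le3\lambda^*$.

*Proof.* Applying (6) to $(\lambda,y)$ gives $\|y\|\le\lambda+\sum_i\varphi_\lambda(y_i)$. The Bellman equation of (2) is
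$$S(x,\lambda)=\max\big\{\varphi_\lambda(v(x)),\ (1-\delta)\big(\varphi_\lambda(u(x))-\lambda\big)+\delta\,\mathbb E\,S(x',\lambda)\big\}.$$
Let $\Psi$ be $2\lambda$ plus the sum of the tasks' surpluses in their current states. At most one task receives attention, so every action satisfies $\Psi\ge(1-\delta)\|y\|+\delta\,\mathbb E\,\Psi'$, where $\Psi'$ is the next period's value of $\Psi$. Iterating gives $V^*\le2\lambda+\sum_iS_i(\lambda)$. Take $\lambda=\lambda^*$. ∎

We may therefore assume that $\lambda^*>0$.

We generate $T$ as follows. In each period, toss a coin that shows "stop" with probability $1-\delta$, and let $T$ be the first period in which it does. Each task has its own sequence of coins, used when it receives attention, and a further sequence is used in idle periods. The DM does not observe the coins.

Let $T_i$ be the number of task $i$'s coins that precede its first "stop". Given a stopping time $\tau_i$ for each task, let $D_i=\{T_i<\tau_i\}$, and let $Y_i$ be $Y^{\tau_i}$ computed with $T_i$ in place of $T$. The pairs $(Y_i,\mathbf 1_{D_i})$ are independent across tasks.

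### Proof of Theorem 2(ii)

**Lemma 2.** *Fix $R>0$, and let $Z=\sum_{i:\lambda_i\ge R}S_i(\lambda_i)$. For almost every draw of $(m_i)$, the conditional value of the guessing rule is at least $\frac12\min\{R,Z\}$.*

*Proof.* A positive $\lambda_i$ is strictly increasing in $m_i$, so the positive $\lambda_i$ are almost surely distinct. Number the tasks with $\lambda_i\ge R$ as $1,\dots,N$, in decreasing order of $\lambda_i$. The rule serves them first, in this order, each until its optimal stopping time $\tau_i$, and never returns to them. In this proof $V$ denotes the conditional value.

For $i\le N+1$, let $A_i$ be the event that none of $D_1,\dots,D_{i-1}$ occurs and $\|(Y_1,\dots,Y_{i-1})\|<R$. These events decrease in $i$. On $A_i$ with $i\le N$, the outputs of tasks $1,\dots,i$ in period $T$ are $Y_1,\dots,Y_i$. By (6),
$$\|y_T\|\ge\sum_{i\le N}\mathbf 1_{A_i}\varphi_R(Y_i).$$
The event $A_i$ is independent of $(Y_i,\mathbf 1_{D_i})$, and
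$$\mathbb E\,\varphi_R(Y_i)\ge\mathbb E\,\varphi_{\lambda_i}(Y_i)\ge S_i(\lambda_i)+R\Pr(D_i).$$
Put $a=\Pr(A_{N+1})$ and $b=\sum_{i\le N}\Pr(A_i\cap D_i)$. We obtain $V\ge aZ+bR$.

Suppose that neither $A_{N+1}$ nor any $A_i\cap D_i$ occurs. The last $i$ for which $A_i$ occurs then has $\|(Y_1,\dots,Y_i)\|\ge R$, so $\|y_T\|\ge R$. Hence $V\ge(1-a-b)R$. Adding the two bounds gives $2V\ge aZ+(1-a)R\ge\min\{R,Z\}$. ∎

Put $\varepsilon=(\log\ell)/(2\ell)$, $R=\varepsilon\lambda^*$ and $s_i=S_i(\lambda^*)/\lambda^*$. The $s_i$ sum to one. We show that $V\ge R/10$. By Lemma 1, the loss is then at most $30/\varepsilon=60\,\ell/\log\ell$.

Note first that $m_is_i\ge\varepsilon$ implies $m_iS_i(R)\ge m_iS_i(\lambda^*)\ge R$, and hence $\lambda_i\ge R$.

*Case 1: some $s_i\ge\varepsilon$.* With probability at least $1/2$, we have $m_i\in[1,2]$. Then $\lambda_i\ge R$ and $Z\ge\lambda_i/m_i\ge R/2$. Lemma 2 gives $V\ge R/8$.

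*Case 2: all $s_i<\varepsilon$.* Consider the tasks with $s_i\ge1/(2n)$. Their $s_i$ sum to at least $1/2$. For each of them, let $E_i$ be the event $\varepsilon\le m_is_i\le1$. It says that $\log m_i$ lies in a subinterval of $[0,\ell]$ of length $\log(1/\varepsilon)$. Since $\log\ell\le2\sqrt\ell$, this length is at least $\frac12\log\ell$. Therefore $\Pr(E_i)\ge\varepsilon/2$.

On $E_i$ we have $R\le\lambda_i\le\lambda^*$, and so $S_i(\lambda_i)\ge s_i\lambda^*$. Thus $Z/R\ge\sum_iX_i$, where $X_i=\mathbf 1_{E_i}s_i/\varepsilon$. The $X_i$ are independent, lie in $[0,1]$, and have total expectation at least $1/4$. Consequently,
$$\mathbb E\min\{1,Z/R\}\ge1-\prod_i(1-\mathbb EX_i)\ge1-e^{-1/4}>\tfrac15.$$
Lemma 2 gives $V\ge R/10$. ∎

### Proof of Proposition 1

Put $q=1/p$ and $r=\lceil q\rceil\ge2$. Let $A$ and $B$ be the maxima over policies of $\mathbb E\sum_iy_{i,T}$ and $\mathbb E\sum_iy_{i,T}^p$. By EFF's theorem, the two indices attain these maxima. The first has value at least $A$, since $\|y\|_p\ge\sum_iy_i$. The second has value at least $B^q$, by Jensen's inequality. It suffices to show that $V^*\le r^{2q}(A+B^q)$.

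**Step 1.** Fix a partition of the tasks into $r$ possibly empty groups, and let $Q_g=\sum_{i\in g}y_i^p$. Let $\Phi_g$ be the optimal value function when group $g$ is scheduled alone with flow payoff $Q_g^{q/r}$. By Jensen's inequality, $\Phi_g\le B^{q/r}$ in the initial state.

Since idling is allowed, each $\Phi_g$ is at least its group's flow payoff when unattended. An action changes the state of at most one group. Multiplying that group's Bellman inequality by the other groups' value functions gives
$$\prod_g\Phi_g\ge(1-\delta)\prod_gQ_g^{q/r}+\delta\,\mathbb E\prod_g\Phi_g'.$$
Iterating, every policy satisfies $\mathbb E\prod_gQ_g^{q/r}\le B^q$, with outputs evaluated in period $T$.

**Step 2.** Fix $y$ with $Q=\sum_iy_i^p>0$. If some $y_i^p>Q/r^2$, then $Q^q\le r^{2q}\sum_iy_i$.

Otherwise, assign the tasks to groups independently and uniformly, and let $U=\prod_g(rQ_g/Q)$. By the inequality of arithmetic and geometric means, $U\le1$. Expanding the product shows that $\mathbb EU$ is the probability that $r$ independent draws from the distribution $(y_i^p/Q)_i$ are distinct. This is at least $1-\binom r2/r^2\ge1/2$. Hence $\mathbb EU^{q/r}\ge1/2$.

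In both cases,
$$\|y\|_p=Q^q\le r^{2q}\sum_iy_i+2r^q\,\mathbb E_{\text{partition}}\prod_gQ_g^{q/r}.$$
Apply this to $y_T$ under an optimal policy, with the partition drawn independently. Step 1 gives $V^*\le r^{2q}A+2r^qB^q\le r^{2q}(A+B^q)$. ∎

### Proof of Proposition 2

Task 1 is a ladder $(K,1/2,4)$ at level 0, modified so that its output at ruin is 1. In instance $j\in\{0,\dots,K\}$, each other task starts with $v=4^j$ and $u=1$, and attention sends it to an absorbing state with $u=v=1$. Climbing to level $j$ and then idling shows that
$$V^*\ge\delta^Kn^{1/p}\,2^j.$$

Fix a deterministic local rule, with ties broken in favor of idling. Let $k^*$ be the first level below $K$ at which the ladder's score is not positive, or $K$ if there is none. It does not depend on $j$. Put $k=\min\{T,k^*\}$.

For $p<0$ we have $\|y\|_p\le\min_iy_i$. The payoff in period $T$ therefore exceeds 1 only if the ladder is not ruined and no other task receives attention in periods $0,\dots,T$. In that event, the ladder's first $k$ attempts succeeded and it is at level $k$. The rule's value $V_j$ in instance $j$ thus satisfies
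$$2^{-j}V_j\le2^{-j}+2^{-j}\,\mathbb E\big[2^{-k}\min\{4^k,4^j\}\big]=2^{-j}+\mathbb E\,2^{-|k-j|}.$$
Hence $\sum_j2^{-j}V_j\le5$, and the same holds for any lottery over rules. Some instance then has $V^*/V\ge\delta^Kn^{1/p}(K+1)/5$. Let $K\to\infty$ with $\delta^K=1/2$. ∎

### Proof of Theorem 3

Stopping at $x$ is optimal in (2) if and only if $I^\lambda(x)\le\lambda$, that is, $H(x)\le\lambda$. So it is optimal to stop the first time that $H\le\lambda$. When $\lambda=H(x)$, attending at least once is also optimal. Therefore the first time $\tau\ge1$ with $H(x_\tau)\le\lambda$ satisfies
$$\mathbb E\,\varphi_\lambda(Y^\tau)-\varphi_\lambda(v(x))=\lambda\Pr(T<\tau)\qquad\text{for }\lambda=H(x).\tag{7}$$

Put $R=\lambda^*$. Let $\tau_i\ge0$ be the number of periods of attention after which task $i$ first has $H\le R$, and define $Y_i$ and $D_i$ accordingly. The rule gives every task its $\tau_i$ periods, in some interleaved order, before doing anything else. Call this the *first phase*.

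Let $A$ be the event that no $D_i$ occurs and $\|(Y_1,\dots,Y_n)\|<R$, and put $a=\Pr(A)$. We prove that $V\ge aR$ and $2V\ge(1-a)R$. Then $V\ge\lambda^*/3\ge V^*/9$ by Lemma 1.

**Step 1: $V\ge aR$.** Let $A^i$ be the event that no $D_j$ with $j\ne i$ occurs and $\|(Y_j)_{j\ne i}\|<R$. It contains $A$ and is independent of $Y_i$. We claim that
$$\|y_T\|\ge\sum_i\mathbf 1_{A^i}\varphi_R(Y_i).$$

- If no $D_i$ occurs, the first phase is over by period $T$. Safety gives $y_{i,T}\ge Y_i$ for all $i$, and the claim follows from (6).
- If only $D_i$ occurs, then $y_{i,T}=Y_i$ and the sum has at most its $i$th term.
- If two or more occur, the sum is zero.

Taking expectations, $V\ge a\sum_i\mathbb E\,\varphi_R(Y_i)\ge a\sum_iS_i(R)=aR$.

**Step 2: $2V\ge(1-a)R$.** Divide the first phase into consecutive *blocks*. A block starts with the choice of a task whose index $\lambda>R$ is the highest, and ends when that task's index is next at most $\lambda$. In between, the task has the strictly highest index, so it keeps the DM's attention.

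Call $\|(v_i(x_i))_i\|$ the *passive norm*. Call a block *live* if it starts no later than $T$ with passive norm below $R$. Its *increment* is the increase in the passive norm over the block. If $T$ falls inside the block, the increment is instead $\|y_T\|$ minus the passive norm at the start. By safety, increments are nonnegative and sum to at most $\|y_T\|$.

In a live block, the other tasks' outputs have some norm $\beta<R<\lambda$. If the chosen task starts the block in state $x$, the increment is
$$\varphi_\beta(Y^\tau)-\varphi_\beta(v(x))\ge\varphi_\lambda(Y^\tau)-\varphi_\lambda(v(x)),$$
where time is counted from the start of the block. By (7) and the memorylessness of $T$, its conditional expectation is at least $R$ times the conditional probability that $T$ falls inside the block. Summing over blocks gives $V\ge bR$, where $b$ is the probability that $T$ falls inside a live block.

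If neither this event nor $A$ occurs, the passive norm has reached $R$ by period $T$, and safety gives $\|y_T\|\ge R$. Hence $V\ge(1-a-b)R$. Adding the last two bounds gives $2V\ge(1-a)R$. ∎
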